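# A Short Proof of High-Dimensional Covariance Decomposition into Sparse Markov and Independence Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the consistency theorem of Janzamin and Anandkumar for decomposing a covariance matrix into a sparse Markov component and a sparse independence component. The theorem states that a convex program recovers the signed supports of both components, with entrywise error $O(\sqrt{\log p/n})$, from $n=\Omega(d^2\log p)$ samples. Here $p$ is the dimension and $d$ is the maximum degree of the Markov graph. We minimize the objective over a small box on which the desired error bound holds by definition. Comparing the minimizer with one other point of the box shows that the added bounds exert no force on it, and a duality identity then certifies both components. No fixed-point theorem, continuation argument or series expansion is needed. We keep the original assumptions and obtain all the conclusions, with explicit constants.

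**Keywords:** Covariance decomposition, Gaussian graphical models, sparsistency, primal-dual witness, convex optimization.

## 1. Introduction

A covariance matrix cannot be estimated well from fewer samples than variables unless it has some structure. Two kinds of sparsity are commonly used. For Gaussian data, zeros of the covariance matrix express marginal independence, and zeros of its inverse express conditional independence. The corresponding models are called independence models and Markov models.

Janzamin & Anandkumar (2012) combined the two by writing the covariance as the inverse of a sparse matrix plus a sparse residual. Their estimator is the $\ell_1$-penalized maximum likelihood estimator with a cap on the off-diagonal entries, and the Lagrange multiplier of the cap estimates the residual. Their main result, Theorem 2 of that paper, shows that both components can be recovered with the same order of samples as in the guarantee of Ravikumar et al. (2011) for a Markov model alone.

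The proof, given in the long version (Janzamin & Anandkumar, 2014), adapts the primal-dual witness analysis of Ravikumar et al. (2011), which builds on Wainwright (2009). In that scheme, one imposes the true pattern in an auxiliary program and must then locate its solution. One shows that the solution exists and is the only root of a stationarity equation. One recasts the equation as a fixed-point problem, controls it by a matrix power series, and applies Brouwer's theorem in a small box. Finally, one identifies the fixed point with the solution.

### Summary of Contributions

We avoid having to locate the solution, by minimizing over the small box from the start. Existence then follows from compactness. The error bound for the Markov component and the cap constraint hold by construction.

What remains is stationarity, which has a one-line reason. Let $x$ minimize a convex function over a box, and let $g$ be a subgradient with $\langle g,x'-x\rangle\ge0$ for all $x'$ in the box. If $x-Mg$ lies in the box for some $M\succ0$, then

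$$0\le\langle g,-Mg\rangle,\qquad\text{and so}\qquad g=0. \tag{1}$$

We apply this with $M$ an inverse Hessian. Two identities supply the rest. A formula for the difference of two inverses replaces the power series. A formula for the duality gap gives optimality and uniqueness in both domains, without a derivation of the dual program. Beyond linear algebra, we quote only the first-order condition for a convex minimum and a $\chi^2$ tail bound.

Several ingredients are inherited. The partition of the entries into three sets, and the idea of holding the residual positions at the cap, are due to Janzamin and Anandkumar. The point $x-Mg$ is the image of $x$ under the map to which Ravikumar et al. (2011) apply Brouwer's theorem. Our check of dual feasibility is the usual witness calculation.

Localization has also been used before. Rothman et al. (2008) compare objective values on a Frobenius sphere, whose radius grows with the total number of edges. Loh & Wainwright (2017) use witness programs with a side constraint that is shown to be inactive. Among recent analyses of the log-determinant estimator, Waghmare et al. (2023) use Banach's theorem in place of Brouwer's, and Graczyk et al. (2025) obtain sharper bounds by a refined fixed-point argument. Our contribution is the use of (1) to dispense with the fixed-point step while retaining the $d^2\log p$ sample size.

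## 2. Background and Problem Statement

**Notation:** For a matrix $P$, we write $\|P\|_\infty$ for the largest absolute entry and $|||P|||_\infty$ for the largest absolute row sum. The latter norm is submultiplicative, bounds the spectral radius, and satisfies

$$\|PQ\|_\infty\le|||P|||_\infty\|Q\|_\infty. \tag{2}$$

The maximum and the sum of the absolute off-diagonal entries are $\|P\|_{\infty,\mathrm{off}}$ and $\|P\|_{1,\mathrm{off}}$. We put $\langle P,Q\rangle=\sum_{i,j}P_{ij}Q_{ij}$. For a set $T$ of ordered pairs, $P_T$ is the vector of entries indexed by $T$. Norms over empty index sets are zero. All optimization variables are symmetric $p\times p$ matrices, with $p\ge2$.

**Decomposition Problem:** A covariance matrix has the form

$$\Sigma^*=\Sigma_M^*+\Sigma_R^*,\qquad \Sigma_M^*=(J_M^*)^{-1}. \tag{3}$$

Here $J_M^*$ is the precision matrix of the Markov component and $\Sigma_R^*$ is the residual. The task is to recover both from $\Sigma^*$. We follow the sign convention of the 2012 paper; the long version reverses the sign of the residual.

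**Estimation Problem:** We observe only $\widehat\Sigma^n=\frac1n\sum_{k=1}^n x_{(k)}x_{(k)}^\top$, where the $x_{(k)}$ are independent draws from $\mathcal N(0,\Sigma^*)$. An estimate is *sparsistent* if it has the same support as its target, and *sign consistent* if the signs also agree.

## 3. Analysis under Exact Statistics

### 3.1. Assumptions under Exact Statistics

We keep the labels of Janzamin & Anandkumar (2012) for assumptions and theorems.

- **(A.0)** $J_M^*\succ0$.
- **(A.1)** $\|J_M^*\|_{\infty,\mathrm{off}}\le\lambda^*$, where $\lambda^*>0$.
- **(A.2)** $\Sigma_R^*$ has zero diagonal. For $i\ne j$, $(\Sigma_R^*)_{ij}\ne0$ exactly when $|(J_M^*)_{ij}|=\lambda^*$.
- **(A.3)** $(\Sigma_R^*)_{ij}(J_M^*)_{ij}\le0$ for all $i,j$.

The original theorems take $\lambda^*=\|J_M^*\|_{\infty,\mathrm{off}}$, which is included. If $S_R$ denotes the support of $\Sigma_R^*$, then (A.2) and (A.3) give

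$$(J_M^*)_{ij}=-\lambda^*\operatorname{sign}(\Sigma_R^*)_{ij},\qquad(i,j)\in S_R. \tag{4}$$

### 3.2. Formulation of the Optimization Program

For $\gamma\ge0$ and $\lambda>0$, the primal program is

$$\begin{aligned}\widehat J_M:=\arg\min_{J\succ0}\ &\langle\widehat\Sigma^n,J\rangle-\log\det J+\gamma\|J\|_{1,\mathrm{off}}\\ \text{s.t. }&\|J\|_{\infty,\mathrm{off}}\le\lambda,\end{aligned} \tag{5}$$

and the dual program is

$$\begin{aligned}(\widehat\Sigma_M,\widehat\Sigma_R):=\arg\max_{\Sigma_M\succ0,\ \Sigma_R}\ &\log\det\Sigma_M-\lambda\|\Sigma_R\|_{1,\mathrm{off}}\\ \text{s.t. }&\|U\|_{\infty,\mathrm{off}}\le\gamma,\quad \operatorname{diag}U=\operatorname{diag}\Sigma_R=0,\end{aligned} \tag{6}$$

where $U:=\widehat\Sigma^n-\Sigma_M-\Sigma_R$. Under exact statistics, $\Sigma^*$ takes the place of $\widehat\Sigma^n$ and $\gamma=0$.

### 3.3. Guarantees

**Theorem 1** (Janzamin & Anandkumar, 2012)**.** *Assume (A.0)–(A.3). Under exact statistics with $\lambda=\lambda^*$, the unique solutions of (5) and (6) are $J_M^*$ and $(\Sigma_M^*,\Sigma_R^*)$.*

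This is immediate from the duality identity in Appendix A.

## 4. Sample Analysis of the Algorithm

### 4.1. Assumptions under Sample Statistics

Let $S_M$ be the support of $J_M^*$, including the diagonal, and let $E_M$ be its off-diagonal part. Let $d$ be the maximum degree of the graph with edge set $E_M$. By (4), $S_R\subseteq E_M$. The index pairs are therefore partitioned into the three symmetric sets

$$S_R,\qquad S:=S_M\setminus S_R,\qquad N:=S_M^c,$$

and $S$ contains the diagonal.

The Hessian of $-\log\det$ at $J_M^*$ is $\Gamma^*=\Sigma_M^*\otimes\Sigma_M^*\succ0$. It represents the linear map $\Delta\mapsto\Sigma_M^*\Delta\Sigma_M^*$. In terms of its blocks, define

$$A:=\Gamma^*_{NS}(\Gamma^*_{SS})^{-1},\qquad B:=A\,\Gamma^*_{SS_R}-\Gamma^*_{NS_R},$$

and put $a:=|||A|||_\infty$ and $b:=|||B|||_\infty$. We also need

$$K_{SS}:=|||(\Gamma^*_{SS})^{-1}|||_\infty,\qquad K_{SS_R}:=|||(\Gamma^*_{SS})^{-1}\Gamma^*_{SS_R}|||_\infty,\qquad K_M:=|||\Sigma_M^*|||_\infty .$$

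Let $v:=\max_i\Sigma^*_{ii}$. Since $\Sigma^*$ and $\Sigma_M^*$ have the same diagonal, $0<v\le K_M$.

- **(A.4) Mutual incoherence:** $\max\{a,b\}\le1-\alpha$ for some $\alpha\in(0,1]$, and $K_{SS_R}<1/4$.
- **(A.5) Covariance control:** $K_{SS}\le\dfrac{(m-4)\alpha}{4(m-(m-1)\alpha)}$ for some $m>4$.

### 4.2. Guarantees and Main Results

We state the main theorem with explicit constants. Its complete proof is in Appendices A and B.

**Theorem 2** (Janzamin & Anandkumar, 2012)**.** *Assume (A.0)–(A.5) and fix any $c>0$. Set*

$$\delta=v\sqrt{\frac{8(c+4)\log p}{n}},\qquad\gamma=\frac{m}{\alpha}\,\delta,\qquad r=2K_{SS}\gamma,\qquad\lambda=\lambda^*+r,$$

*and let $\rho=\delta+\gamma+2K_M^2r$. Suppose that $|(\Sigma_R^*)_{ij}|>\rho$ on $S_R$, and that*

$$n\ge512\,(c+4)\,(m/\alpha)^4\,v^2K_M^6K_{SS}^4\,(d+1)^2\log p. \tag{7}$$

*Then, with probability greater than $1-p^{-c}$, programs (5) and (6) have unique solutions, and the following hold.*

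*a) $\|\widehat J_M-J_M^*\|_\infty\le r$ and $\|\widehat\Sigma_R-\Sigma_R^*\|_\infty\le\rho$.*

*b) $\widehat\Sigma_R$ is sparsistent and sign consistent.*

*c) If also $|(J_M^*)_{ij}|>r$ on $E_M$, then $\widehat J_M$ is sparsistent and sign consistent.*

**Remark 1 (Asymptotic form):** Each of $\gamma$, $\lambda-\lambda^*$ and $\rho$ is a multiple of $\sqrt{\log p/n}$. In the original setting $\|J_M^*\|_{\infty,\mathrm{off}}=\lambda^*>0$, so $d\ge1$ and (7) reads $n=\Omega(d^2\log p)$. All the constants are bounded in terms of $c,\alpha,m$ and $K_M$. This is the original statement, under the usual conventions that these model parameters are absorbed in the constants and that the lower bounds hold with sufficiently large constants. In particular, the off-diagonal entries of $J_M^*$ in $S$ may be arbitrarily close to $\pm\lambda^*$. For a) and b), they may also be arbitrarily close to zero.

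**Remark 2 (Weaker incoherence conditions):** Assumptions (A.4) and (A.5) are used only to verify (10) and (11) below. They can be replaced by

$$K_{SS_R}<1,\qquad\eta:=1-a-\frac{bK_{SS}}{1-K_{SS_R}}>0 .$$

Indeed, take $\gamma=4\delta/\eta$ and $r=K_{SS}(\gamma+2\delta)/(1-K_{SS_R})$. Then (10) is an equality, and the left side of (11) equals $(1-\eta)(\gamma+2\delta)+2\delta\le\gamma$. The rest of the proof is unchanged, with (12) as the sample size requirement. This is again of order $(d+1)^2\log p$.

## 5. Conclusion

We proved the consistency of covariance decomposition in both domains by minimizing over a box and testing the minimizer against one other point. The stationarity argument (1) uses no special property of the log-determinant. It may therefore shorten other witness proofs that rely on fixed-point theorems, such as those for latent variable models. We leave this to future work.

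## Appendix A. Duality and Proof of Theorem 1

**Lemma 1** (Optimality certificate)**.** *Let $J$ and $(\Sigma_M,\Sigma_R)$ be feasible for (5) and (6). Suppose that*

$$\Sigma_M=J^{-1},\qquad U_{ij}J_{ij}=-\gamma|J_{ij}|,\qquad(\Sigma_R)_{ij}J_{ij}=-\lambda|(\Sigma_R)_{ij}|\qquad(i\ne j). \tag{8}$$

*Then they are the unique solutions of these programs.*

*Proof.* Take any feasible points, and let $\mu_1,\dots,\mu_p>0$ be the eigenvalues of $J^{1/2}\Sigma_MJ^{1/2}$. Substituting $\widehat\Sigma^n=\Sigma_M+\Sigma_R+U$ shows that the primal objective minus the dual objective is

$$p+\sum_k(\mu_k-1-\log\mu_k)+\sum_{i\ne j}\big(\gamma|J_{ij}|+U_{ij}J_{ij}\big)+\sum_{i\ne j}\big(\lambda|(\Sigma_R)_{ij}|+(\Sigma_R)_{ij}J_{ij}\big). \tag{9}$$

Every summand is nonnegative, and all three sums vanish exactly when (8) holds. Hence the given points are optimal. Moreover, any solution of either program satisfies (8) together with the given solution of the other.

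Now (8) determines $J$ from $\Sigma_M$, and conversely. It also determines $\Sigma_R$ from $J$. If $J_{ij}=0$, it forces $(\Sigma_R)_{ij}=0$. Otherwise it fixes $U_{ij}$, and thus $(\Sigma_R)_{ij}$. ∎

*Proof of Theorem 1.* The true matrices are feasible with $U=0$, and they satisfy (8) by (4). ∎

## Appendix B. Proof of Theorem 2

### B.1. Parameters and Sampling Error

The parameters satisfy

$$K_{SS}(\gamma+2\delta)+K_{SS_R}\,r\le r, \tag{10}$$

$$a(\gamma+2\delta)+br+2\delta\le\gamma, \tag{11}$$

$$2(d+1)K_M^3r^2\le\delta. \tag{12}$$

For (10), note that $\gamma\ge4\delta$, so the two terms are at most $3r/4$ and $r/4$. For (11), assumption (A.5) gives $4m(1-\alpha)K_{SS}\le(m-4)\alpha$, and hence $br\le(m-4)\delta/2$. The left side is thus at most $(1-\alpha)\gamma+m\delta=\gamma$. Inequality (12) is (7) rearranged.

Any $P\succ0$ has $(P^{-1})_{kk}\ge1/P_{kk}$. Applied to $\Gamma^*_{SS}$ at the index $(1,1)$, this gives $K_{SS}\ge v^{-2}$. So (10) yields $\delta\le v^2r\le K_M^2r$, and with (12) we get

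$$\delta/v\le(d+1)K_Mr\le\tfrac12. \tag{13}$$

Let $W=\widehat\Sigma^n-\Sigma^*$ and $t=\delta/v$. We use the bound $\mathbb P(|\chi_n^2/n-1|\ge t)\le2e^{-nt^2/8}$, valid for $0<t<1$ (Wainwright, 2019, Example 2.11). It shows that $|u^\top Wu|\le t\,u^\top\Sigma^*u$ for all $p^2$ nonzero vectors $u=e_i\pm e_j$ with $i\le j$, except with probability at most $2p^{-c-2}<p^{-c}$. Polarization then gives $4|W_{ij}|\le2t(\Sigma^*_{ii}+\Sigma^*_{jj})\le4\delta$. From now on we assume $\|W\|_\infty\le\delta$, and the argument is deterministic.

### B.2. The Box

Let $\mathcal F$ be the set of symmetric matrices $J=J_M^*+\Delta$ with

$$\|\Delta_S\|_\infty\le r,\qquad\Delta_{S_R}=r\operatorname{sign}(J_M^*)_{S_R},\qquad\Delta_N=0 .$$

This set is nonempty, compact and convex. Fix $J\in\mathcal F$. By (A.1) and (4),

$$\|J\|_{\infty,\mathrm{off}}\le\lambda,\qquad J_{ij}=-\lambda\operatorname{sign}(\Sigma_R^*)_{ij}\ \text{ on }S_R. \tag{14}$$

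Each row of $\Delta$ has at most $d+1$ nonzero entries, so $|||\Sigma_M^*\Delta|||_\infty\le\frac12$ by (13). The symmetric matrix $(\Sigma_M^*)^{1/2}J(\Sigma_M^*)^{1/2}$ is similar to $I+\Sigma_M^*\Delta$, so its eigenvalues are at least $\frac12$. Thus $J\succ0$, and $J$ is feasible for (5).

Put $D=\Sigma_M^*-J^{-1}$ and $Y=\Sigma_M^*\Delta\Sigma_M^*$. Then

$$D+\Sigma_M^*\Delta D=\Sigma_M^*JD=Y .$$

By (2) and its transpose, $\|Y\|_\infty\le K_M^2r$. The identity therefore gives $\|D\|_\infty\le K_M^2r+\frac12\|D\|_\infty$, that is, $\|D\|_\infty\le2K_M^2r$. Using the identity again, with (12),

$$\|D-Y\|_\infty\le(d+1)K_Mr\cdot2K_M^2r\le\delta .$$

The gradient of the smooth part of (5) is $H:=\widehat\Sigma^n-J^{-1}=\Sigma_R^*+W+D$. Hence, throughout $\mathcal F$,

$$\|H-\Sigma_R^*\|_\infty\le\delta+2K_M^2r,\qquad\|(H-Y)_{S\cup N}\|_\infty\le2\delta. \tag{15}$$

### B.3. Stationarity of the Minimizer

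Now let $J$ minimize the objective of (5) over $\mathcal F$. By the first-order condition for a convex minimum (Rockafellar, 1970, Theorems 23.8 and 27.4), the objective has a subgradient $G=H+\gamma Z$ at $J$ such that

$$\langle G,J'-J\rangle\ge0\qquad\text{for all }J'\in\mathcal F. \tag{16}$$

Here $Z$ is symmetric with zero diagonal, $\|Z\|_\infty\le1$, and $Z_{ij}J_{ij}=|J_{ij}|$ for $i\ne j$.

Let $J'$ agree with $J$ outside $S$, and set $J'_S=J_S-(\Gamma^*_{SS})^{-1}G_S$. This matrix is symmetric, because $\Gamma^*_{SS}$ commutes with transposition of matrices supported on $S$. Since $Y_S=\Gamma^*_{SS}\Delta_S+\Gamma^*_{SS_R}\Delta_{S_R}$, we have

$$(J'-J_M^*)_S=(\Gamma^*_{SS})^{-1}(Y-G)_S-(\Gamma^*_{SS})^{-1}\Gamma^*_{SS_R}\Delta_{S_R}. \tag{17}$$

By (15), $\|(Y-G)_S\|_\infty\le\gamma+2\delta$. So (10) bounds every entry of (17) by $r$ in absolute value, and $J'\in\mathcal F$. For this $J'$, inequality (16) reads

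$$-\,G_S^\top(\Gamma^*_{SS})^{-1}G_S\ge0 .$$

As $\Gamma^*_{SS}\succ0$, we conclude that $G_S=0$. In particular, $J'=J$ and $\|Y_S\|_\infty\le\gamma+2\delta$.

### B.4. Recovery in Both Domains

Equation (17) is now a formula for $\Delta_S$. Substituting it into $Y_N=\Gamma^*_{NS}\Delta_S+\Gamma^*_{NS_R}\Delta_{S_R}$ gives $Y_N=AY_S-B\Delta_{S_R}$. By (15) and (11),

$$\|H_N\|_\infty\le a(\gamma+2\delta)+br+2\delta\le\gamma. \tag{18}$$

Let $\Sigma_M=J^{-1}$, and let $\Sigma_R$ equal $G$ on $S_R$ and zero elsewhere. The first bound in (15) gives $\|\Sigma_R-\Sigma_R^*\|_\infty\le\rho$. The nonzero entries of $\Sigma_R^*$ exceed $\rho$ in absolute value, so

$$\operatorname{sign}\Sigma_R=\operatorname{sign}\Sigma_R^*. \tag{19}$$

The matrix $U=H-\Sigma_R$ equals $-\gamma Z$ on $S\cup S_R$. On $N$, where $J$ vanishes, it is bounded by $\gamma$ according to (18). Hence $(\Sigma_M,\Sigma_R)$ is feasible for (6), and the first two conditions in (8) hold. The third follows from (14) and (19). By Lemma 1, the solutions of (5) and (6) are unique, with $\widehat J_M=J$ and $\widehat\Sigma_R=\Sigma_R$.

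Since $J\in\mathcal F$, we have $\|J-J_M^*\|_\infty\le r$, which completes part a). Part b) is (19). For part c), both $J$ and $J_M^*$ vanish on $N$ and have positive diagonals. On $E_M$, a change of at most $r$ preserves the sign of an entry whose absolute value exceeds $r$. ∎
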